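# Tight Bounds for Deterministic Optimization of Slightly Smooth Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the deterministic complexity of finding $(\delta,\epsilon)$-Goldstein stationary points of $L$-Lipschitz, $H$-smooth functions with initial gap $\Delta$, when $H$ is large. Jordan, Kornowski, Lin, Shamir and Zampetakis derandomized the known algorithms for this class by running a binary search in every iteration. We prove that the cost of these searches cannot be amortized by any algorithm: the complexity is
$$\Theta\!\left(\frac{\Delta L^2}{\delta\epsilon^3}\,\log\frac{H\delta}{\epsilon}\right).$$
This holds for small $\epsilon$ whenever $H\delta/\epsilon\ge (L/\epsilon)^6$ and $\delta$ is not exponentially small, already in dimension about $L^2/\epsilon^2$. In lower dimension $d$, we show that the factor $L^2/\epsilon^2$ becomes $d$, up to factors logarithmic in $L/\epsilon$ and doubly logarithmic in $H$. We also show that in high dimension, making $P$ queries in parallel reduces the number of rounds by a factor of only $\Theta(\log(P+1))$.

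## 1 Introduction

We study first-order optimization of a Lipschitz nonconvex function $f:\mathbb R^d\to\mathbb R$ whose gradient exists but may change extremely fast. Such functions arise when a nonsmooth objective, such as a ReLU network, is replaced by a close smooth approximation. The smoothness parameter $H$ can then be exponential in the size of the model, so guarantees that are polynomial in $H$ say little.

The natural target in this regime is a $(\delta,\epsilon)$-Goldstein stationary point (Goldstein, 1977), at which some average of gradients from the surrounding $\delta$-ball has norm at most $\epsilon$. Zhang et al. (2020) showed that randomized algorithms find such points at a rate independent of $H$ and $d$, and Cutkosky et al. (2023) obtained the rate $O(\Delta L^2\delta^{-1}\epsilon^{-3})$. Kornowski (2026a) recently proved a matching lower bound for zero-respecting algorithms on nonsmooth functions.

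Deterministic algorithms behave differently. Without smoothness they need $\Omega(d)$ oracle calls (Jordan et al., 2023; Tian and So, 2022), and in fact exponentially many (Kornowski, 2026b; Ding and Yuan, 2026). However, Jordan et al. (2023) showed that slight smoothness removes this obstacle. Their algorithm replaces each random sample by a binary search, and attains the randomized rate multiplied by $\log H$.

The existing lower bounds do not show that this product is necessary. An algorithm might zoom in once, or once per descent step, and reuse what it finds. Its cost could then be as low as $\delta^{-1}\epsilon^{-3}+\log H$, a large saving when $\log H$ is the size of a network. This leads to our question:

> *Must a deterministic algorithm pay for a binary search in every iteration?*

### 1.1 Our Contributions

We show that it must. The precise parameter ranges appear in Section 3.

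1. **The logarithm is multiplicative (Theorem 3.1).** Every deterministic algorithm needs $\Omega(\Delta L^2\delta^{-1}\epsilon^{-3}\log(H\delta/\epsilon))$ oracle calls, even if it sees the function in a neighborhood of each query. Hence the rate of Jordan et al. (2023, Theorem 4.1) is optimal in all five parameters at once, up to an absolute constant.

2. **Dependence on the dimension (Theorems 3.2 and 4.1).** Down to polylogarithmic dimension, the complexity is $\frac{\Delta}{\delta\epsilon}\min\{L^2/\epsilon^2,d\}\log(H\delta/\epsilon)$, up to factors of $\log(L/\epsilon)$ and $\log\log(H\delta/\epsilon)$.

3. **Parallel algorithms (Theorems 3.2 and 4.1).** In high dimension, the best speedup from $P$ queries per round is $\Theta(\log(P+1))$. It is attained by replacing binary search with $(P+1)$-ary search.

**Related work.** The closest result is the $\Omega(\Delta L^2\delta^{-1}\epsilon^{-3})$ bound of Kornowski (2026a). It covers randomized zero-respecting algorithms, assumes $\Delta/(\delta\epsilon)\lesssim L^2/\epsilon^2$, and uses a dimension proportional to the number of queries. For deterministic algorithms, our bound is larger by the unbounded factor $\log(H\delta/\epsilon)$. It also needs no zero-respecting assumption, and allows a much smaller radius and dimension. We know of no earlier lower bound that grows without limit in a prescribed $H$ when the other parameters are fixed. Appendix A credits the earlier techniques that we use.

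## 2 Preliminaries and Technical Background

**Notation.** Norms are Euclidean, $B_r(x)$ is the closed ball of radius $r$ around $x$, and logarithms are natural unless a base is shown. We write $[m]=\{1,\dots,m\}$, $a_+=\max\{a,0\}$, and
$$\operatorname{clip}(a;b,r)=\max\{\min\{a,b+r\},\,b-r\}$$
for the projection of $a$ onto $[b-r,b+r]$. Asymptotic notation hides only absolute constants.

**Nonsmooth analysis.** A function is $H$-smooth if its gradient is $H$-Lipschitz. For Lipschitz $f$, the Clarke subdifferential $\partial f(x)$ is the convex hull of all limits of gradients at points tending to $x$ (Clarke, 1990). The Goldstein subdifferential is the compact convex set
$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in B_\delta(x)}\partial f(y).$$
The point $x$ is $(\delta,\epsilon)$-Goldstein stationary if this set contains a vector of norm at most $\epsilon$.

**Algorithms and complexity.** Let $\mathcal F$ be the class of $L$-Lipschitz, $H$-smooth functions on $\mathbb R^d$ with $f(0)-\inf f\le\Delta$. Up to scaling, the problem is described by $d$ and
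$$N=\frac{\Delta}{\delta\epsilon},\qquad M=\frac{L^2}{\epsilon^2},\qquad \kappa=\frac{H\delta}{\epsilon}.$$
In this notation the randomized rate is $O(NM)$.

An algorithm of *width* $P$ queries up to $P$ points per round, and receives the value and gradient at each. Let $\mathcal T_P$ be the least number of rounds in which a deterministic algorithm of width $P$ can return a $(\delta,\epsilon)$-Goldstein stationary point of every $f\in\mathcal F$. Thus $\mathcal T_1$ is the usual oracle complexity.

Our lower bounds also hold for *local* algorithms, which receive the germ of $f$ at each query. This includes all derivatives that exist there.

## 3 Lower bounds for deterministic algorithms

Throughout, $C$ is a sufficiently large absolute constant. Both theorems below assume
$$M\ge C,\qquad C\le N\le \exp(M^{1/8}),\qquad \kappa\ge M^3. \tag{3.1}$$

The upper bound on $N$ says that $\delta\ge(\Delta/\epsilon)\exp(-(L/\epsilon)^{1/4})$. For small $\epsilon$, it allows $\delta$ to be any fixed positive power of $\epsilon$. Some lower bound on $\kappa$ is necessary, since gradient descent uses only $O(N\kappa)$ calls.

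### 3.1 The dimension-free complexity

**Theorem 3.1.** *If (3.1) holds and $d\ge CM\log(M\log\kappa)$, then*
$$\mathcal T_1=\Theta(NM\log\kappa)=\Theta\!\left(\frac{\Delta L^2}{\delta\epsilon^3}\log\frac{H\delta}{\epsilon}\right).$$

The proof is in Section 5, and we sketch the lower bound here. Earlier deterministic lower bounds answer every query with the same value and the same nonzero gradient. Once $H$ is prescribed, two nearby queries refute these answers, so our oracle must choose its values adaptively.

We start from a chain of $\Omega(NM)$ hidden coordinates that have to be discovered in order. We then replace each hidden coordinate $\psi$ by
$$s=\psi+\varphi(y-\psi),$$
where $y$ is a known coordinate and $\varphi$ is a nondecreasing $1$-Lipschitz function with tiny range. This substitution has three properties:

- Since $s\approx\psi$, the order of discovery is unchanged.
- Increasing both $y$ and $\psi$ by $t$ increases $s$ by exactly $t$, so directions of steady progress survive.
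- Wherever $\varphi'=1$, the function $s$ does not depend on $\psi$, so a query there does not reveal the hidden direction.

The oracle builds $\varphi$ online so that $\varphi'=1$ near every query. Each query costs it a factor of two in resolution. It can therefore hide a coordinate for $\Omega(\log\kappa)$ queries before smoothness forces it to stop. The next coordinate has its own $\varphi$ and starts again at full resolution, so the delays add up.

For the chain itself, we place $\Omega(N)$ blocks of $\Omega(M)$ coordinates at the leaves of a binary tree. Within any $\delta$-ball, only one block and $O(\log N)$ tree nodes affect the function. This controls the Lipschitz constant when $N$ is much larger than $M$, and it lets all blocks share one low-dimensional space.

### 3.2 Low dimension and parallel queries

**Theorem 3.2.** *Suppose that (3.1) holds and $2\le P+1\le\kappa^{1/3}$. Let $q=\log(MP\log\kappa)$. If $d\ge C(q+\log N)\log N$, then*
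$$\mathcal T_P=\Omega\!\left(N\cdot\min\Big\{M,\frac dq\Big\}\cdot\frac{\log\kappa}{\log(P+1)}\right).$$

By Theorem 4.1 below, this is tight up to a constant when $d\ge Mq$, and up to a factor $O(q\log M)$ otherwise. Both lower bounds follow from the next proposition, which does not assume (3.1).

**Proposition 3.3.** *There is an absolute constant $C_0\ge2$ with the following property. Let $n\ge0$ and $m,J,P\ge1$ be integers such that*
$$C_02^n\le N,\qquad C_0\big(m+(n+1)^7\big)\le M,\qquad M^2(P+1)^J\le\kappa,$$
$$C_0\big((m+n)\log(2mJP)+n^2\big)\le d.$$
*Then for every deterministic local algorithm of width $P$, there is $f\in\mathcal F$ for which no point queried in the first $2^nmJ$ rounds is $(\delta,\epsilon)$-Goldstein stationary. In particular, $\mathcal T_P\ge2^nmJ$.*

The last assertion follows by treating the output as one more query.

**Remark 3.1 (The nonsmooth limit).** Take $n=0$ and $m=P=1$. For $N,M\ge C$ this gives
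$$\mathcal T_1\ge\Big\lfloor\min\big\{\log_2(\kappa/M^2),\ \tfrac12e^{d/C_0}\big\}\Big\rfloor.$$
So the logarithmic growth continues until $H$ is doubly exponential in $d$. At constant accuracy, it then meets the $e^{\Omega(d)}$ bounds of Kornowski (2026b) and Ding and Yuan (2026).

**Remark 3.2 (Smoothed networks).** The guarantee of Jordan et al. (2023) for ReLU networks is proportional to the size of the network, which enters through $\log H$. By Theorem 3.1, an optimizer that uses only the Lipschitz, smoothness and gap bounds of the smoothed network cannot avoid the factor $\log H$. The theorem does not rule out methods that make further use of the architecture.

## 4 A matching deterministic algorithm

**Theorem 4.1.** *For all $d,P\ge1$ and all parameters with $\epsilon\le L$,*
$$\mathcal T_P=O\!\left((1+N)\cdot\min\{M,\,d\log(2M)\}\cdot\Big(1+\frac{\log(1+\kappa)}{\log(P+1)}\Big)\right).$$

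The ingredients are known: the binary search used by Jordan et al. (2023), and the cutting-plane idea of Davis et al. (2022). We include a short analysis because tightness requires a bound with no extra logarithmic factor.

**Algorithm 1.** Start with $x=0$ and $\mathcal G=\emptyset$, and repeat the following steps.

1. Let $\mathcal W=\{w\in B_1(0):\langle g,w\rangle\ge\epsilon/2\text{ for all }g\in\mathcal G\}$. Let $w$ be the minimum-norm point of $\mathcal W$ if $M\le d\log(2M)$, and its centroid otherwise.
2. If $f(x-\delta w)\le f(x)-\delta\epsilon/8$, set $x\leftarrow x-\delta w$ and $\mathcal G\leftarrow\emptyset$, and go to step 1.
3. Otherwise, use $(P+1)$-ary search on the segment $[x,x-\delta w]$ to find a gradient $g$ with $\langle g,w\rangle\le\epsilon/4$. Add $g$ to $\mathcal G$.
4. If $\operatorname{conv}\mathcal G$ contains a vector of norm at most $\epsilon$, return $x$.

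## 5 Proofs

### 5.1 Proof of Proposition 3.3

We first construct a nonsmooth function $G$, to be maximized, against algorithms that see $G$ on a small ball around each query. Smoothing and rescaling come last. By padding, we may assume that every round contains a query.

We use one standard fact. A uniformly random unit vector $u\in\mathbb R^k$ satisfies $\Pr(|\langle u,p\rangle|>\|p\|/20)\le2e^{-k/800}$ for each $p$ (Ball, 1997, Lemma 2.2). Hence, if $Z\subset\mathbb R^k$ is finite and $k\ge800\log(4|Z|)$, there is a unit vector $u$ with
$$|\langle u,p\rangle|\le\|p\|/20\qquad\text{for all }p\in Z. \tag{5.1}$$

#### Step 1: Delaying one coordinate

Call $s:\mathbb R\times\mathbb R^k\to\mathbb R$ *admissible* if it is $\sqrt2$-Lipschitz and there is a unit vector $u$, its *direction*, such that
$$s(y+t,\xi+tu)=s(y,\xi)+t\qquad\text{for all }y,\xi,t.$$

**Lemma 5.1.** *Let $\alpha>0$ and $0<\rho\le\alpha(P+1)^{-J}/5$. Suppose that points $(y,\xi)\in\mathbb R\times\mathbb R^k$ arrive adaptively in $J$ rounds, at most $P$ per round. One can assign each point a number $\beta(y)$, in the round in which it arrives, so that the following holds.*

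*For every finite set $X$ that contains these points and satisfies $k\ge800\log(4|X|^2)$, there is an admissible $s$ such that:*

*(i) $|s|\le2\alpha$ on the $\rho$-ball around each point of $X$;*

*(ii) $s(y',\xi')=\beta(y)+y'-y$ on the $\rho$-ball around each point $(y,\xi)$ that arrived.*

*Proof.* Let $\mu_i=\alpha(P+1)^{-i}$. Let $Y$ consist of $\pm\infty$ and the numbers $y$ that have arrived so far, and put $\beta(-\infty)=0$ and $\beta(+\infty)=\alpha$. After round $i$, we maintain for all consecutive $y<y'$ in $Y$ that
$$\min\{\mu_i,\,y'-y\}\le\beta(y')-\beta(y)\le y'-y. \tag{5.2}$$
We call $\beta(y')-\beta(y)$ the *rise* of the gap $(y,y')$. Condition (5.2) holds for $i=0$.

Round $i+1$ splits a gap of length $\ell\le\infty$ and rise $\omega$ into at most $P+1$ gaps, of lengths $\ell_1,\ell_2,\dots$. We have
$$\sum_p\min\{\mu_{i+1},\ell_p\}\le\min\{\mu_i,\ell\}\le\omega\le\sum_p\ell_p.$$
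So $\omega$ can be written as a sum of rises $\omega_p$ with $\min\{\mu_{i+1},\ell_p\}\le\omega_p\le\ell_p$. This defines $\beta$ at the new points and preserves (5.2).

After round $J$, extend $\beta$ to a continuous function $\varphi:\mathbb R\to[0,\alpha]$ with slopes in $\{0,1\}$, as follows. On a bounded gap with rise $\omega$, the slope is $1$ on the first and last $\omega/2$ units of length. On an unbounded gap, it is $1$ on the $\omega$ units next to the finite endpoint. Elsewhere it is $0$.

A flat piece occurs only in a gap with $\omega<\ell$, and then (5.2) forces $\omega\ge\mu_J$. Every flat piece is therefore at distance at least $\mu_J/2$ from $Y$. Thus
$$\varphi(y+t)=\beta(y)+t\qquad\text{for finite }y\in Y\text{ and }|t|\le\mu_J/2. \tag{5.3}$$

Apply (5.1) to the pairwise differences of the $\xi$-components of $X$, and use the resulting $u$ to define
$$\psi(\xi)=\min_{(\bar y,\bar\xi)\in X}\Big\{\langle u,\xi-\bar\xi\rangle+\big\|(I-uu^\top)(\xi-\bar\xi)\big\|\Big\}.$$
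This function is $\sqrt2$-Lipschitz and satisfies $\psi(\xi+tu)=\psi(\xi)+t$. At the $\xi$-component of a point of $X$, one term is zero and all terms are nonnegative by (5.1). So $\psi$ vanishes there. Now set
$$s(y,\xi)=\psi(\xi)+\varphi\big(y-\psi(\xi)\big).$$

The translation identity is immediate. Since difference quotients of $\varphi$ lie in $[0,1]$, every increment of $s$ is a convex combination of the increments of $y$ and $\psi$. Hence $s$ is $\sqrt2$-Lipschitz.

On the $\rho$-ball around a point of $X$ we have $|\psi|\le\sqrt2\rho\le\alpha$, which gives (i). If $(y',\xi')$ is within $\rho$ of an arrived point $(y,\xi)$, then $|y'-\psi(\xi')-y|\le(1+\sqrt2)\rho\le\mu_J/2$. Then (5.3) gives (ii). ∎

#### Step 2: The hard functions

For integers $h\ge0$, define
$$\gamma_h=\frac{2^{h+1}}{(h+1)(h+2)},\qquad W_h=10\cdot2^h\,\frac{h+1}{h+2},\qquad U_h=W_h-\gamma_h,$$
$$R_h=\frac{\gamma_h}{h+1},\qquad A_h=100\cdot2^h,\qquad \Lambda_h=\frac{A_h}{R_h}=50(h+1)^2(h+2).$$
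Then $\gamma_0=R_0=1$ and $U_0=4$. For $h\ge1$ we have $W_h-2W_{h-1}=5\gamma_h$, so
$$U_h=2W_{h-1}+4\gamma_h\qquad\text{and}\qquad U_h<10\cdot2^h=A_{h-1}/5. \tag{5.4}$$
Since $\gamma_h/\Lambda_h\to\infty$, the number $\delta_0=\min_h\gamma_h/(2\Lambda_h)$ is a positive absolute constant. Using $\gamma_h\le2^h$, we get for all $h$ that
$$2\delta_0\Lambda_h\le\gamma_h\qquad\text{and}\qquad\delta_0\le R_h/200. \tag{5.5}$$

Take the complete binary tree of height $n$, with root $o$ and leaves at height $0$. Write $v^-$ and $v^+$ for the left and right children of $v$. The *type* of a node consists of its height and whether it is a left or right child, with the root counted as left. There are $2n+1$ types.

A point $x\in\mathbb R^d$ is divided into the following blocks:

- a vector $z_\tau\in\mathbb R^{k_1}$ for each type $\tau$, where $k_1=\lceil800\log(4\cdot2^nmJP)\rceil$;
- a pair $(y_j,\xi_j)\in\mathbb R\times\mathbb R^{k_2}$ for each $j\in[m]$, where $k_2=\lceil800\log(4(mJP)^2)\rceil$.

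These use $O((m+n)\log(2mJP)+n^2)$ coordinates, which is at most $d$ when $C_0$ is large. Any remaining coordinates are ignored. We write $z_v$ for the block belonging to the type of $v$.

An instance is specified by a unit vector $u_v\in\mathbb R^{k_1}$ for each node $v$, and an admissible function $s_{v,j}$ of $(y_j,\xi_j)$ for each leaf $v$ and each $j\in[m]$. Let $\Pi$ be the projection onto the ball of radius $2$ in $\mathbb R^{k_1}$. For a node $v$ of height $h$, put
$$\zeta_v=\langle u_v,\Pi(z_v/R_h)\rangle\in[-2,2],\qquad S_v=A_h\big(\zeta_v-\tfrac15\big).$$
The function $\zeta_v$ is $(1/R_h)$-Lipschitz, and $S_v$ is $\Lambda_h$-Lipschitz.

For a leaf $v$, put $p_{v,0}=0$ and
$$p_{v,j}=\operatorname{clip}\Big(p_{v,j-1};\ \sqrt m\,s_{v,j},\ \frac{j-1}{2m}\Big),\qquad I_v=2+\operatorname{clip}\big(p_{v,m};\ \zeta_v/2,\ 1\big).$$
Note that $p_{v,1}=\sqrt m\,s_{v,1}$. For a node $v$ of height $h\ge1$, put
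$$I_v=\min\big\{F_{v^-},\ \ W_{h-1}+F_{v^+},\ \ 2W_{h-1}+\gamma_h(\zeta_v+2)\big\}. \tag{5.6}$$
In both cases, let $F_v=\max\{I_v,S_v\}$. By induction and (5.4),
$$0\le I_v\le U_h\qquad\text{and}\qquad F_v\ge0. \tag{5.7}$$
Finally, with $h(\tau)$ denoting the height of type $\tau$, define
$$G=F_o-Q,\qquad Q=\sum_\tau4\Lambda_{h(\tau)}\big(\|z_\tau\|-R_{h(\tau)}\big)_+.$$

The *ramps* of an internal node $v$ are $S_v$ and $\gamma_h\zeta_v$. The ramps of a leaf $v$ are $S_v$ and $\zeta_v/2$, and its *links* are the functions $\sqrt m\,s_{v,j}$. Each $F_v$ is obtained from ramps and links by taking maxima, taking minima and adding constants. We call such a formula a *max–min expression*.

Ramps at height $h$ are $\Lambda_h$-Lipschitz, and links are $\sqrt{2m}$-Lipschitz. The penalty $Q$ is $4\sqrt{2n+1}\,\Lambda_n$-Lipschitz. Also $G(0)\ge0$ and $G\le\frac95A_n$. Hence
$$G\text{ is }K\text{-Lipschitz with }K=\sqrt{2m}+5\sqrt{2n+1}\,\Lambda_n,\qquad \sup G-G(0)\le180\cdot2^n. \tag{5.8}$$

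#### Step 3: Stationarity requires progress at the root

**Lemma 5.2.** *For every instance, if $\zeta_o(x)\le1/2$ and $0<r<\delta_0$, then every element of $\partial_rG(x)$ has norm at least $1/34$.*

*Proof.* Let $B$ be the open ball of radius $\delta_0$ around $x$. Say that a function $g$ *grows at rate $\theta$ along $w$* if $g(x'+tw)\ge g(x')+\theta t$ whenever $t\ge0$ and both points lie in $B$. This property is preserved by maxima, minima and adding constants.

It suffices to find $w$ with $\|w\|\le17$ along which $G$ grows at rate $1/2$. Every gradient in $B$, and hence every element of $\partial_rG(x)$, then has inner product at least $1/2$ with $w$. Below, $z_\tau$ and $z_v$ denote blocks of the center $x$.

*Case 1: $\|z_\tau\|\ge\frac32R_h$ for some type $\tau$ of height $h$.* Let $w$ equal $-z_\tau/\|z_\tau\|$ in this block and zero elsewhere. By (5.5), every $x'\in B$ satisfies $\|z'_\tau\|>R_h$ and $\langle z'_\tau/\|z'_\tau\|,w\rangle\le-1/2$. So $-Q$ grows at rate $2\Lambda_h$ along $w$. As a function of this block, $F_o$ is $\Lambda_h$-Lipschitz. Hence $G$ grows at rate $\Lambda_h\ge1/2$.

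*Case 2: $\|z_\tau\|<\frac32R_{h(\tau)}$ for all $\tau$.* The projections are inactive on $B$, so every $\zeta_v$ is linear there. Call a node $v$ *low* if $\zeta_v(x)\le1/2$.

*Claim.* If $v$ is low and has height $h$, then $F_v$ agrees on $B$ with a max–min expression in the links of at most one leaf and the ramps of a set of low nodes. These nodes have pairwise distinct types, and all of them except $v$ have height less than $h$.

The claim is immediate for leaves. Let $h\ge1$. If a child $c$ of $v$ is not low, then $\zeta_c\ge2/5$ on $B$ by (5.5). Thus $F_c\ge A_{h-1}/5>U_h$ on $B$. The third term of (5.6) is at most $U_h$, so the term of $c$ can be deleted. The claim then follows by induction on the remaining low child, if there is one.

If both children are low, there are two possibilities.

- Suppose $S_{v^-}\ge U_{h-1}$ throughout $B$. Then $F_{v^-}=S_{v^-}$ on $B$ by (5.7). Apply the induction hypothesis to $v^+$, and add the nodes $v^-$ and $v$. Their types have not been used.
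- Suppose $S_{v^-}<U_{h-1}$ somewhere in $B$. By (5.5), $S_{v^-}\le U_{h-1}+\gamma_{h-1}=W_{h-1}$ throughout $B$. Hence $F_{v^-}\le W_{h-1}\le W_{h-1}+F_{v^+}$, and the term of $v^+$ can be deleted. Apply the induction hypothesis to $v^-$, and add $v$.

This proves the claim. Apply it to the root, which is low, and let $V$ be the resulting set of nodes. We now define $w$ block by block.

For $v\in V$ of height $h$, let the component of $w$ in the block of $v$ be
$$w_v=\frac{3u_v-4z_v/R_h}{h+1}.$$
This is well defined because the types are distinct. We have $\|w_v\|\le9/(h+1)$. Since $v$ is low, we also have $\langle u_v,w_v\rangle\ge1/(h+1)$. So $\zeta_v$ grows at rate $1/((h+1)R_h)=1/\gamma_h$, and both ramps of $v$ grow at rate $1/2$.

The penalty does not increase along this direction. Indeed, if $\|z'-z_v\|\le\delta_0$ and $\|z'\|\ge R_h$, then (5.5) gives
$$(h+1)\langle z',w_v\rangle\le\|z'\|\Big(3-\frac{4\|z'\|}{R_h}+\frac4{200}\Big)<0.$$

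If the expression contains the links of a leaf $v$, let the component of $w$ in the block $(y_j,\xi_j)$ be $(1,u_{v,j})/\sqrt m$, where $u_{v,j}$ is the direction of $s_{v,j}$. Every link of $v$ then grows at rate $1$. All other components of $w$ are zero.

It follows that $F_o$ grows at rate $1/2$ along $w$, while $Q$ does not increase. There are at most two types at each height, so
$$\|w\|^2\le2+2\sum_{h\ge0}\frac{81}{(h+1)^2}=2+27\pi^2<17^2.\qquad∎$$

#### Step 4: The resisting oracle

Fix a leaf $v$ and an index $j\in[m]$. Let $v=a_0,a_1,\dots,a_n=o$ be the path to the root. Define $\Phi^0=2+p_{v,j}$ and
$$\Phi^h=\begin{cases}\Phi^{h-1},&\text{if }a_{h-1}=a_h^-,\\[2pt] \min\{F_{a_h^-},\ W_{h-1}+\Phi^{h-1}\},&\text{if }a_{h-1}=a_h^+.\end{cases}$$
Put $\Phi_{v,j}=\Phi^n$. This function involves only $s_{v,1},\dots,s_{v,j}$ and the data of subtrees lying entirely to the left of $v$.

**Lemma 5.3.** *Suppose that $|\zeta_{a_h}(x)|\le1/5$ for $0\le h\le n$, and $\sqrt m\,|s_{v,i}(x)|\le1/(4m)$ for all $i\ge j$. Then $F_o(x)=\Phi_{v,j}(x)$.*

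*Proof.* The definition of $p_{v,j}$ gives $|p_{v,j}|\le\frac{2j-1}{4m}$. For $i>j$, the interval used to define $p_{v,i}$ contains $[-\frac{2j-1}{4m},\frac{2j-1}{4m}]$. So does the interval $[\zeta_v/2-1,\zeta_v/2+1]$. All later clips are therefore inactive, and $I_v=\Phi^0$.

Along the path we have $S_{a_h}\le0$, so $F_{a_h}=I_{a_h}<W_h$ by (5.7). Consider (5.6) at $a_h$. If $a_{h-1}$ is the left child, the first term is less than $W_{h-1}$ and the other two are at least $W_{h-1}$. If it is the right child, the second term is less than $2W_{h-1}$, so the third can be deleted. By induction, $F_{a_h}=\Phi^h$ for all $h$. ∎

Set
$$\alpha=\tfrac18m^{-3/2},\qquad\rho=\delta_0\,m^{-3/2}(P+1)^{-J}.$$
Since $\delta_0\le1/200$, these satisfy the hypothesis of Lemma 5.1. Also $\rho\le\delta_0/2$.

**Lemma 5.4.** *Consider a deterministic algorithm of width $P$ that receives the restriction of $G$ to $B_\rho(x)$ for each query $x$. There is an instance on which all of its queries in the first $2^nmJ$ rounds satisfy $|\zeta_o(x)|\le1/10$.*

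*Proof.* Divide the rounds into phases $(v,j)$ of $J$ rounds each. Order the phases first by the leaf $v$, from left to right, and then by $j\in[m]$. We build the instance as follows.

- *During phase $(v,j)$.* Run a fresh copy of the strategy of Lemma 5.1 on the blocks $(y_j,\xi_j)$ of the queries. Answer a query $x$ with the function $x'\mapsto\Phi_{v,j}(x')-Q(x')$ on $B_\rho(x)$, in which $s_{v,j}$ is replaced by $\beta(y_j)+y_j'-y_j$.
- *At the end of phase $(v,j)$.* Fix $s_{v,j}$ by Lemma 5.1. Take $X$ to consist of the blocks $(y_j,\xi_j)$ of all queries in phases $(v,1),\dots,(v,j)$. Since $|X|\le mJP$, the dimension $k_2$ suffices.
- *As soon as all phases of all leaves under a node $a$ have ended.* Here a leaf counts as lying under itself. Fix $u_a$ so that $|\zeta_a(x)|\le1/10$ for all queries made so far. This is possible by (5.1), since there are at most $2^nmJP$ queries and $\|\Pi(\cdot)\|\le2$.

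All data needed for an answer are fixed before that answer is given. After the last phase, the instance is complete.

To check consistency, let $x$ be a query in phase $(v,j)$, and let $x'\in B_\rho(x)$. If $a$ is $v$ or an ancestor of $v$, then $u_a$ was chosen after $x$ was queried. By (5.5), $|\zeta_a(x')|\le1/10+1/200\le1/5$. For each $i\ge j$, the set $X$ used for $s_{v,i}$ contains the corresponding block of $x$. So $\sqrt m\,|s_{v,i}(x')|\le2\alpha\sqrt m=1/(4m)$.

Lemma 5.3 now gives $G(x')=\Phi_{v,j}(x')-Q(x')$. By Lemma 5.1(ii), this is the answer that was given. The algorithm is deterministic, so it makes the same queries when run on $G$. The conclusion holds because $u_o$ was chosen after all of them. ∎

#### Step 5: Smoothing and rescaling

We use the following theorem of Lasry and Lions (1986), in the form given by Attouch and Azé (1993). If $g$ is Lipschitz and $0<\mu<\lambda$, then
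$$x\mapsto\sup_z\inf_y\Big\{g(y)+\frac{\|y-z\|^2}{2\lambda}-\frac{\|z-x\|^2}{2\mu}\Big\}$$
is $\max\{1/\mu,1/(\lambda-\mu)\}$-smooth. The other properties in the next lemma are also standard.

**Lemma 5.5.** *Let $g$ be $K$-Lipschitz and $r>0$. Let $\tilde g$ be the function above with $\lambda=r/(2K)$ and $\mu=\lambda/2$. Then:*

*(i) $\tilde g$ is $K$-Lipschitz and $(4K/r)$-smooth, and $\inf g\le\tilde g\le g$;*

*(ii) $\nabla\tilde g(x)\in\partial_rg(x)$ for all $x$;*

*(iii) $\tilde g(x)$ is determined by $K$, $r$ and the restriction of $g$ to $B_r(x)$.*

*Proof.* Smoothness follows from the cited theorem. Let $e(z)=\min_y\{g(y)+\|y-z\|^2/(2\lambda)\}$, so that $\tilde g(x)=\max_z\{e(z)-\|z-x\|^2/\lambda\}$. Both operations preserve the Lipschitz constant. Taking $z=x$ gives $\tilde g\ge e\ge\inf g$, and taking $y=x$ gives $\tilde g\le g$. This proves (i).

A minimizer $y$ for $e(z)$ satisfies $(z-y)/\lambda\in\partial g(y)$, so $\|y-z\|\le r/2$. A maximizer $z$ for $\tilde g(x)$ satisfies $2(z-x)/\lambda\in\partial e(z)$, so $\|z-x\|\le r/4$. Restricting both optimizations to these balls proves (iii).

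For such a maximizer, the quadratic $e(z)-\|z-\cdot\|^2/\lambda$ touches $\tilde g$ from below at $x$. Hence $\nabla\tilde g(x)=2(z-x)/\lambda\in\partial e(z)$. Likewise, if $e$ is differentiable at $z'$ and $y'$ is a minimizer for $e(z')$, then $\nabla e(z')=(z'-y')/\lambda\in\partial g(y')$. When $z'$ is close to $z$, we have $y'\in B_r(x)$. Since $\partial_rg(x)$ is closed and convex, it contains $\partial e(z)$. This proves (ii). ∎

Apply Lemma 5.5 to $g=-G$, with $K$ as in (5.8) and $r=\rho/2$. Define
$$f(x)=\frac{70\,\epsilon\delta}{\delta_0}\ \tilde g\Big(\frac{\delta_0x}{2\delta}\Big),\qquad\text{so that}\qquad\nabla f(x)=35\epsilon\,\nabla\tilde g\Big(\frac{\delta_0x}{2\delta}\Big).$$
We check that $f\in\mathcal F$ when $C_0$ is large enough.

- Since $K^2=O(m+(n+1)^7)$, we have $35K\le\sqrt M$. So $f$ is $L$-Lipschitz.
- By (5.8) and Lemma 5.5(i), $f(0)-\inf f\le12600\cdot2^n\epsilon\delta/\delta_0\le N\epsilon\delta=\Delta$.
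- Using $\sqrt m\le K\le\sqrt M/35$, the smoothness parameter of $f$ is at most
$$35\epsilon\cdot\frac{\delta_0}{2\delta}\cdot\frac{8K}{\rho}=\frac\epsilon\delta\cdot140Km^{3/2}(P+1)^J\le\frac\epsilon\delta M^2(P+1)^J\le H.$$

Write $\bar x=\delta_0x/(2\delta)$. By Lemma 5.5(iii), the restriction of $G$ to $B_\rho(\bar x)$ determines $f$ on a neighborhood of $x$. A local algorithm for $f$ is therefore an algorithm for $G$ of the kind considered in Lemma 5.4. Take the instance given by that lemma.

Each query $x$ in the first $2^nmJ$ rounds has $\zeta_o(\bar x)\le1/10$. Since $r\le\delta_0/4$, Lemma 5.5(ii) gives
$$\partial_\delta f(x)=35\epsilon\,\partial_{\delta_0/2}\,\tilde g(\bar x)\subseteq-35\epsilon\,\partial_{3\delta_0/4}G(\bar x).$$
By Lemma 5.2, every vector in this set has norm at least $35\epsilon/34>\epsilon$. This proves Proposition 3.3. ∎

### 5.2 Proof of Theorems 3.1 and 3.2

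For Theorem 3.2, choose
$$n=\Big\lfloor\log_2\frac N{C_0}\Big\rfloor,\qquad m=\Big\lfloor\frac{\min\{M,d/q\}}{2C_0}\Big\rfloor,\qquad J=\Big\lfloor\frac{\log\kappa}{3\log(P+1)}\Big\rfloor.$$
For large $C$, we have $n\ge0$ and $m,J\ge1$. We verify the four conditions of Proposition 3.3.

The first holds by the choice of $n$. For the second, $n+1\le2\log N\le2M^{1/8}$, so $C_0(n+1)^7\le M/2$ when $M\ge C$. Also $C_0m\le M/2$. The third holds because $M^2\le\kappa^{2/3}$ and $(P+1)^J\le\kappa^{1/3}$.

For the fourth, $2J\le\log\kappa$ gives $\log(2mJP)\le q$. Therefore
$$C_0\big((m+n)\log(2mJP)+n^2\big)\le\frac d2+4C_0(q+\log N)\log N\le d.$$
Hence $\mathcal T_P\ge2^nmJ$, which is the claimed bound.

For Theorem 3.1, take $P=1$, so that the hypothesis reads $d\ge CMq$. By (3.1), $(q+\log N)\log N\le2qM^{1/4}\le Mq$. So Theorem 3.2 applies and gives $\mathcal T_1=\Omega(NM\log\kappa)$. Theorem 4.1 gives the matching upper bound. ∎

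### 5.3 Proof of Theorem 4.1

At all times $\mathcal G\subseteq\partial_\delta f(x)$, so a returned point is Goldstein stationary. Each move decreases $f$ by at least $\delta\epsilon/8$, so there are at most $8N$ moves.

*Cost of one search.* If the test in step 2 fails, then the average of $\langle\nabla f(x-t\delta w),w\rangle$ over $t\in[0,1]$ is less than $\epsilon/8$. The average over any subinterval is determined by the function values at its endpoints. In one round, we can thus split the current interval into $P+1$ equal parts and keep a part whose average is less than $\epsilon/8$.

After $\lceil\log_{P+1}(1+8\kappa)\rceil$ rounds, the corresponding segment has length at most $\epsilon/(8H)$. By smoothness, the gradient $g$ at either endpoint satisfies $\langle g,w\rangle\le\epsilon/4$.

*Number of searches between moves.* Suppose that step 4 does not return. Let $w^*$ be the unit vector in the direction of the minimum-norm point of $\operatorname{conv}\mathcal G$. Then $\langle g,w^*\rangle>\epsilon$ for all $g\in\mathcal G$. So the updated set $\mathcal W$ contains the ball of radius $\epsilon/(4L)$ around $\frac34w^*$, and the next direction $w^+$ is well defined.

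Under the minimum-norm rule, the new gradient satisfies $\langle g,w^+-w\rangle\ge\epsilon/4$, so $\|w^+-w\|\ge\epsilon/(4L)$. Since $w^+$ lies in the previous set $\mathcal W$, on which $w$ has minimum norm,
$$\|w^+\|^2\ge\|w\|^2+\|w^+-w\|^2\ge\|w\|^2+\frac1{16M}.$$
There are therefore at most $16M+1$ searches.

Under the centroid rule, we use Grünbaum's (1960) theorem: a halfspace that excludes the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Each new constraint excludes the centroid. The volume of $\mathcal W$ stays at least $(\epsilon/(4L))^d$ times that of the unit ball, so there are $O(d\log(2M))$ searches.

Multiplying the three bounds proves the theorem. ∎

## 6 Conclusion

We have shown that, in the range (3.1), derandomization by binary search is optimal for slightly smooth functions. The factor $\log H$ multiplies the whole randomized rate. It persists in low dimension, and parallel queries reduce it only by the logarithm of their number.

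Our bounds are not shown to be tight when $\delta$ is exponentially small, or when $\kappa$ is at most about $M^2$. In low dimension, a gap of $O(\log M\cdot\log(M\log\kappa))$ also remains for sequential algorithms. The term $\log\log\kappa$ in this gap comes from choosing directions nearly orthogonal to all earlier queries, and it may reflect a real saving.

> **Open problem:** *When $d\ll L^2/\epsilon^2$ and $\log\kappa$ is superpolynomial in $d$, can a deterministic algorithm improve on Theorem 4.1 by a factor of order $\log\log\kappa$?*

## A Related Work

**Deterministic upper bounds.** Binary search for a useful gradient appears in the treatment of weakly convex functions by Davis et al. (2022). Kornowski and Shamir (2022) and Jordan et al. (2023) used it to derandomize the smooth case. Kong and Lewis (2022) analyze bisection with a directional oracle, in terms of a nonconvexity modulus. Since $H$-smooth functions are $H$-weakly convex, our lower bounds also apply to weakly convex functions with any local oracle.

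**Deterministic lower bounds.** Kornowski (2026b) observes that his exponential lower bound holds for continuously differentiable functions. The smoothness of those functions depends on the distances between the queries, which the algorithm controls. That argument therefore gives no bound for a prescribed $H$.

**Techniques taken from earlier work.**

- Choosing a direction poorly aligned with all pairwise differences of the queries is due to Kornowski (2026b) and Ding and Yuan (2026). The function $\psi$ in Lemma 5.1 is a simplified form of the interpolant in Ding and Yuan's Lemma 3.2.
- A chain with $\Omega(N)$ blocks of $\Omega(M)$ coordinates appears in Kornowski (2026a). Our nested clips play the role of his shifted median, and they also enforce a fixed order of discovery under parallel queries.
- Chains that tolerate small perturbations, and the use of a projection with a penalty to handle distant queries, follow Carmon et al. (2020).

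To our knowledge, the online delay in Lemma 5.1 and the tree construction of Steps 2 and 3 do not appear in this literature.
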